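\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\hk}[1]{|\!|\!|#1|\!|\!|}

\title{Long range sequential prediction and the\\
remote past of a stationary process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for universal schemes $h_{n,m}(X_0,\ldots,X_{n-1})$ which forecast at
all leads $m$ below a horizon $M_n$, in the sense that
\[
\lim_{N\to\infty}\frac1N\sum_{n=1}^N\Bigl(\sup_{L\le M_n}\frac1L
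\sum_{m=0}^{L-1}|h_{n,m}-E(X_{n+m}|X_0,\ldots,X_{n-1})|\Bigr)^p=0
\qquad\mbox{a.s.}
\]
Here $1<p<\infty$ is fixed, $M_n$ is nondecreasing, and the process is
stationary, ergodic and in $L^p$. For the class of all such processes only
bounded horizons can be reached. Longer horizons depend on the remote past,
that is, on the shift restricted to the tail $\sigma$-field. We construct one
scheme which reaches every horizon $M_n=O(n)$ whenever the remote past is
generated by nilsystems. No other horizon can be reached for this class, or
even for the binary codings of irrational rotations. For the processes whose
remote past is a factor of a member of a given family of ergodic systems,
every horizon can be reached if and only if the members have discrete spectrum
and countably many eigenvalues in total. If the family is countable, some
unbounded horizon can be reached if and only if the members have zero entropy.
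\end{abstract}

\section{Introduction}

A forecaster has seen the values $X_0^{n-1}=(X_0,\ldots,X_{n-1})$ of a
stationary ergodic process. If its law were known, the natural forecast of
$X_{n+m}$ would be $E(X_{n+m}|X_0^{n-1})$. A universal scheme has to match
this forecast using the data alone. The case $m=0$ has a long history. Bailey
\cite{Bailey} and Ryabko \cite{Ryabko} proved that the error cannot tend to
zero almost surely for all binary processes. Ornstein \cite{Ornstein} solved
the backward version of the problem, and Bailey saw that a backward estimator,
shifted to the present time, is consistent in Ces\`aro mean. Real valued
processes were treated under boundedness or additional moment assumptions in
\cite{Algoet,MYG,Nobel,GyO}. Morvai and Weiss \cite{MW} then obtained almost
sure Ces\`aro convergence of the $p$th power of the error for all ergodic
processes in $L^p$, $p>1$. With almost periodic processes built on the adding
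machine they showed that this fails for $p=1$. The survey \cite{MWsurvey}
describes later work.

In these results the lead is fixed, as it is in the continuous time version
\cite{MWcont}. Here we let it grow with the sample. If the tail
$\sigma$-field is trivial, the conditional expectation at a long lead is close
to the mean, and there is little to learn. The almost periodic processes of
\cite{MW} lie at the other extreme, since someone who knows the law can
forecast them at any distance. Which deterministic behavior can be learned
from one sample, and how far can it be carried into the future? For a sinusoid
in additive noise, Hannan \cite{Hannan} estimated the frequency with error
$o(1/n)$, which gives forecasts at leads of order $n$. Ornstein and Weiss
\cite{OW} estimated the entire law of a Bernoulli process, where the tail is
trivial. We know of no earlier nonparametric result for growing leads and an
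unknown nontrivial tail.

Fix $1<p<\infty$. A \emph{horizon} is a nondecreasing sequence $M=(M_n)$ in
$\{1,2,\ldots,\infty\}$. A \emph{scheme} is an array of Borel functions
$h_{n,m}(X_0^{n-1})$, $n\ge1$, $m\ge0$. It is \emph{consistent at horizon $M$}
for a process if
\begin{equation}\label{eq:crit}
\lim_{N\to\infty}\frac1N\sum_{n=1}^N\Bigl(\sup_{1\le L\le M_n}\frac1L
\sum_{m=0}^{L-1}|h_{n,m}-E(X_{n+m}|X_0^{n-1})|\Bigr)^p=0\qquad\mbox{a.s.}
\end{equation}
Thus the average error must be small on every initial stretch of the forecast.
For $M_n\equiv1$ this is the criterion of \cite{MW}. A class of processes is
\emph{predictable at horizon $M$} if one scheme is consistent for all its
members. The class of all ergodic processes in $L^p$ is predictable exactly at
the bounded horizons (Remark \ref{rem:bounded} and Theorem \ref{thm:all}).
To go further we look at the \emph{remote past} of the process, the
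dynamical system formed by the shift on its tail $\sigma$-field.

Our main result, in the second section, is a single scheme which is consistent
at every horizon $M_n=O(n)$ for all processes in $L^p$ whose remote past is
generated by nilsystems. This covers almost periodic signals and polynomial
phases of unknown degree, observed through an unknown noisy channel. The moment
condition is that of \cite{MW}. The scheme estimates no frequencies. It views
a future time as the missing vertex of cubes whose other vertices are earlier
times, and averages over these cubes. That one vertex of a cube is determined
by the others in a nilsystem is due to Host and Kra \cite{HK}, and in
topological form to Host, Kra and Maass \cite{HKM}. We turn this fact into
backward estimators which use only the oldest part of the sample.

In the third section we show that the linear horizon cannot be improved. This
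is so for the binary processes over irrational rotations. It is also so for
the binary processes over any one ergodic nilsystem without discrete spectrum,
even if the forecaster knows the system.

In the fourth section we prescribe a family of ergodic systems and consider all
processes in $L^p$ whose remote past is a factor of one of them. This class is
predictable at every horizon if and only if the systems have discrete spectrum
and countably many eigenvalues in total. One scheme then forecasts the whole
future. For a countable family, the class is predictable at some unbounded
horizon if and only if the systems have zero entropy. The counterexamples for
these two theorems are bounded and countably valued.

Our schemes depend on $p$, and we do not treat $p=1$. We also leave open the
exact horizon for other zero entropy systems, such as substitutions or
horocycle maps. The Appendix contains two auxiliary propositions, both variants
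of known results.

\section{The main result}

A \emph{system} is an ergodic invertible measure preserving transformation of a
standard probability space. A \emph{process} is real valued, two sided,
stationary and ergodic. We realize it on $\R^{\mathbb Z}$ with the left shift
$T$, and put
\[
\F_n=\sigma(X_0^{n-1}),\qquad
\T=\bigcap_{J\ge1}\sigma(X_{-\infty}^{-J}),\qquad
\bar X=E(X_0|\T).
\]
For $G\in L^p$ let $\Pi G$ be the array
$(\Pi G)_{n,m}=E(G\circ T^{n+m}|\F_n)$. The array to be estimated is $\Pi X_0$.
We write $u_n=(u_{n,m})_{m\ge0}$ for the $n$th row of an array $u$, and
\[
|u_n|_M=\sup_{1\le L\le M}\frac1L\sum_{m<L}|u_{n,m}|.
\]

An $s$-step nilsystem is a translation on $G/\Gamma$ with Haar measure, where
$G$ is an $s$-step nilpotent Lie group and $\Gamma$ is a discrete cocompact
subgroup. We use the following results of Host and Kra \cite{HK}, valid for
bounded real functions $f$ on any system.
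\begin{itemize}
\item[(H1)] The formulas $\hk{f}_1=|Ef|$ and
$\hk{f}_{s+1}^{2^{s+1}}=\lim_K K^{-1}\sum_{k<K}
\hk{f\cdot f\circ T^k}_s^{2^s}$ define seminorms.
\item[(H2)] There is a largest factor $\Z_s$ which is an inverse limit of
$s$-step nilsystems, and $\hk{f}_{s+1}=0$ if and only if $E(f|\Z_s)=0$.
\item[(H3)] For $d\ge2$ and $V=\{0,1\}^d\setminus\{0\}$, the averages
\begin{equation}\label{eq:cube}
C_Hf=H^{-d}\sum_{k\in\{H+1,\ldots,2H\}^d}\ \prod_{\epsilon\in V}
f\circ T^{-\epsilon\cdot k}
\end{equation}
converge in $L^2$ to a function $\mathcal D_df$, and
$E(f\,\mathcal D_df)=\hk{f}_d^{2^d}$.
\end{itemize}
By Proposition \ref{prop:cube} in the Appendix, the convergence in (H3) also
holds almost surely. Let $\Z=\bigvee_s\Z_s$. A system is \emph{generated by
nilsystems} if $\Z$ is its whole $\sigma$-field. By (H2) this means that $0$ is
the only bounded function all of whose seminorms vanish. Hence the property
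passes to factors.

\begin{theorem}\label{thm:main}
Let $1<p<\infty$. There is a scheme $h$ such that, for every process with
$E|X_0|^p<\infty$ for which $\bar X$ is $\Z$-measurable, $h$ is consistent at
every horizon $M_n=O(n)$. Furthermore, for these processes and every
$C<\infty$,
\begin{equation}\label{eq:point}
\lim_{n\to\infty}\frac1n\sum_{m<Cn}|h_{n,m}-E(X_{n+m}|X_0^{n-1})|=0
\qquad\mbox{a.s.}
\end{equation}
The assumption on $\bar X$ holds whenever the remote past is generated by
nilsystems.
\end{theorem}

In (\ref{eq:point}) there is no averaging over $n$. For the error averaged
over a linear range of leads, therefore, no exceptional times are needed.

\begin{example}
Let $S$ be an ergodic nilsystem, let $x$ have Haar distribution, and let
$\{\xi_n\}$ be i.i.d.\ and independent of $x$. Put
$X_n=F(S^nx,\xi_n,\xi_{n-1},\ldots)$, where $F$ is measurable and
$X_0\in L^p$. The zero--one law, applied given $x$, shows that the remote past
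is a factor of $S$. So the theorem applies, with $S$, $F$ and the law of the
noise all unknown. Affine maps of tori give the case of polynomial phases.
\end{example}

We first show how to combine countably many approximate forecasts when no
rates of convergence are available. Fix weights $w_n(L)\in[0,1]$, and for an
array $u$ define
\[
D_N(u)=\Bigl[\frac1N\sum_{n=1}^N\Bigl(\sup_{L\ge1}\frac{w_n(L)}L
\sum_{m<L}|u_{n,m}|\Bigr)^p\Bigr]^{1/p}
+\sup_{L\ge N}\frac{w_N(L)}L\sum_{m<L}|u_{N,m}|
\]
and $D(u)=\limsup_ND_N(u)$. These are seminorms, possibly infinite, and they
are monotone in the $|u_{n,m}|$. Adding finitely many bounded rows does not
change $D$. If $u$ is a scheme, then $D_N(u)$ is $\F_N$-measurable.

We shall use the following remark twice. If integrable variables $\xi_n\ge0$
decrease to a constant $\xi$, then
\begin{equation}\label{eq:hunt}
\limsup_nE(\xi_n|\F_n)\le\inf_kE(\xi_k|X_0^\infty)=\xi\qquad\mbox{a.s.}
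\end{equation}
Put $p'=p/(p-1)$ and $c_p=(p')^2+2$.

\begin{lemma}\label{lem:max}
For any weights and any $G\in L^p$ we have $D(\Pi G)\le c_p\|G\|_p$ almost
surely.
\end{lemma}

\begin{proof}
We may take $w\equiv1$. Let
\[
\xi_n=\sup_{L\ge n}\frac1L\sum_{t<L}|G|\circ T^t,\qquad G^*=\xi_1,\qquad
G^{**}=\sup_kE(G^*|X_{-k}^{-1}).
\]
The ergodic maximal inequality and Doob's inequality give
$\|G^*\|_p\le p'\|G\|_p$ and $\|G^{**}\|_p\le(p')^2\|G\|_p$. Since
$|(\Pi G)_n|_\infty\le G^{**}\circ T^n$, the ergodic theorem bounds the upper
limit of the first term of $D_N$ by $(p')^2\|G\|_p$. The second term is at most
$2E(\xi_N|\F_N)$, and $\xi_N$ decreases to $E|G|$. Apply (\ref{eq:hunt}).
\end{proof}

\begin{definition}
An \emph{extrapolator} consists of a scheme $b$ with bounded rows and of
statistics $y_n(X_0^{n-1})$ and $r_n(X_0^{n-1})\ge0$ with the following
property. For every process in $L^p$ there is $\varphi\in L^p$ such that,
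almost surely,
\begin{equation}\label{eq:extra}
\frac1N\sum_{t=1}^N|y_t-\varphi\circ T^t|^p\to0
\qquad\mbox{and}\qquad D(b-\Pi\varphi)\le\limsup_Nr_N.
\end{equation}
Its \emph{defect} for the process is $\|\bar X-\varphi\|_p+\limsup_Nr_N$.
\end{definition}

Thus $y$ follows a stationary signal, $b$ forecasts that signal, and $r$
reports a bound on the forecasting error.

\begin{lemma}\label{lem:comb}
Given the weights and countably many extrapolators, there is a scheme $h$ such
that $D(h-\Pi X_0)=0$ almost surely for every process in $L^p$ for which the
infimum of the defects is almost surely zero.
\end{lemma}

\begin{proof}
I. \textit{Candidates with observable error bounds.} Take an extrapolator and
an integer $J\ge1$. Let $s_{n,m}$, $0\le m\le J$, be the fixed lead estimators
of Proposition \ref{prop:short} in the Appendix, with accuracy $\eta=J^{-2}$.
Define a candidate $g$ by
\[
g_{n,m}=s_{n,m}\quad(m<J),\qquad g_{n,m}=b_{n,m}\quad(m\ge J).
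\]
The entries of $g-\Pi X_0$ with $m<J$ contribute at most $J\eta=1/J$ to $D$.
Indeed, this bounds their contribution to the first term. They are
$O(N^{1/p})$ in row $N$, so they contribute nothing to the second term in the
limit. For $m\ge J$ we have $(\Pi X_0)_{n,m}=(\Pi U_J)_{n,m}$, where
$U_J=E(X_0|X_{-\infty}^{-J-1})$. By Lemma \ref{lem:max},
\[
D(g-\Pi X_0)\le 1/J+\limsup_Nr_N+c_p\|U_J-\varphi\|_p.
\]
The last norm can be estimated from the data. Since
$U_J\circ T^t=E(X_t|X_{-\infty}^{t-J-1})$, the statistic
\[
\rho_N=\Bigl(\frac1N\sum_{J<t\le N}|s_{t-J,J}-y_t|^p\Bigr)^{1/p}
\]
has an upper limit within $\eta$ of $\|U_J-\varphi\|_p$. This follows from
Proposition \ref{prop:short}, (\ref{eq:extra}) and the ergodic theorem. Put
$\beta_N(g)=1/J+r_N+c_p(\eta+\rho_N)$. There are countably many candidates, and
$U_J\to\bar X$ in $L^p$. So for a process as in the statement, almost surely,
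\begin{equation}\label{eq:cert}
D(g-\Pi X_0)\le\limsup_N\beta_N(g)\quad\mbox{for all }g,\qquad
\inf_g\limsup_N\beta_N(g)=0.
\end{equation}

II. \textit{Selection.} List the candidates so that each occurs infinitely
often. Fix $k\ge1$ and place a pointer at the first entry. At time $n$ let
$g^k_n$ be the $n$th row of the candidate $g$ under the pointer. Then advance
the pointer by one place if $\beta_n(g)>2^{-k}$. By (\ref{eq:cert}) some
candidate passes this test at all large times, so the pointer eventually stops.
The candidate at which it stops passes all later tests. Therefore
\[
D(g^k-\Pi X_0)\le2^{-k}\qquad\mbox{a.s.}
\]

III. \textit{Passing to the limit.} Let $u^k=g^{k+1}-g^k$. Put $v^k_n=u^k_n$ if
$n\ge k$ and $D_n(u^k)\le2^{1-k}$, and $v^k_n=0$ otherwise. The scheme is
\[
h=g^1+\sum_{k\ge1}v^k,
\]
a finite sum in each row. We claim that $D_N(v^k)\le2^{2-k}$ for all $N$. The
second term of $D_N(v^k)$ is at most $2^{1-k}$ by definition. The same bound
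for the first term follows by considering the last time $n\le N$ at which
$D_n(u^k)\le2^{1-k}$.

On the other hand $D(u^k)<2^{1-k}$, so $v^k$ and $u^k$ differ in only finitely
many rows. For every $K$ it follows that
$D(h-g^K)\le\sum_{k\ge K}2^{2-k}$. Hence
$D(h-\Pi X_0)\le9\cdot2^{-K}$, and $K$ is arbitrary.
\end{proof}

\begin{remark}\label{rem:bounded}
Let $w_n(L)=I_{\{L\le J\}}$ with $J$ fixed. Step III applies directly to the
estimators of Proposition \ref{prop:short} with accuracies $2^{-k}/J$. Thus the
class of all processes in $L^p$ is predictable at every bounded horizon.
\end{remark}

We now construct the extrapolators. A \emph{backward estimator of reach
$\theta$} is a uniformly bounded sequence $A=(A_t)_{t\ge1}$ of Borel functions
on $\R^{\mathbb Z}$ with two properties. First, for some constant $c$, $A_t$
depends only on the $X_i$ with
\[
-t\le i\le-t+\theta t+c.
\]
Second, for every process, $A_t$ converges almost surely to a limit
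$A_\infty$. We write $e_s=\sup_{t\ge s}|A_t-A_\infty|$. When $\theta$ is small,
$A_t\circ T^t$ is available long before time $t$.

Let $\mathcal V$ be the set of polynomials with rational coefficients in the
indicators $I_{\{X_i\le q\}}$, $i\in\mathbb Z$, $q\in\mathbb Q$. Each
$v\in\mathcal V$ gives an estimator of reach $1$, equal to $v$ for large $t$
and to $0$ before. Let $\mathcal A_{d,0}$ be this countable family. For
$d\ge2$ and $H=\lfloor t/(4d)\rfloor$ define
\[
(Q_dA)_t=H^{-d}\sum_{k\in\{H+1,\ldots,2H\}^d}\ \prod_{\epsilon\in V}
A_{t-\epsilon\cdot k}\circ T^{-\epsilon\cdot k},
\]
with value $0$ if $H=0$. Let $\mathcal A_{d,j+1}$ consist of the polynomials
with rational coefficients in the sequences $Q_dA$, $A\in\mathcal A_{d,j}$.

\begin{lemma}\label{lem:cube}
The members of $\mathcal A_{d,j}$ are backward estimators of reach
$(1-\frac1{4d})^j$. For every process and every $1\le q<\infty$, the closure
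in $L^q$ of their limits contains $L^q(\Z_{d-1})$.
\end{lemma}

\begin{proof}
Both claims hold for $j=0$, and we argue by induction. Let $A$ have reach
$\theta$. Each $l=\epsilon\cdot k$ in the definition of $Q_dA$ satisfies
$t/(4d)<l\le t/2$. The function $A_{t-l}\circ T^{-l}$ depends only on the $X_i$
with $-t\le i\le-t+\theta(t-l)+c$. So the reach is multiplied by $1-1/(4d)$.

For fixed $\epsilon$, any value of $\epsilon\cdot k$ is taken by at most a
fraction $1/H$ of the $k$. Hence, for $t\ge2s$ and $H\ge1$,
\[
|(Q_dA)_t-C_HA_\infty|\le\frac{B}{H}\sum_{l=1}^{2dH}e_s\circ T^{-l},
\]
where $B$ depends only on $d$ and the bound on $A$. The right side tends to
$2dB\,Ee_s$, which is small for large $s$. By Proposition \ref{prop:cube},
$(Q_dA)_t\to\mathcal D_dA_\infty$ almost surely. Taking polynomials preserves
reach and convergence. This proves the first claim.

The limits of the members of $\mathcal A_{d,j+1}$ form an algebra over
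$\mathbb Q$ of bounded functions containing $1$. Its closure in $L^q$ is
$L^q(\mathcal B)$, where $\mathcal B$ is the $\sigma$-field it generates. We
must show that $\Z_{d-1}\subset\mathcal B$. With $a=2^d-1$, H\"older's
inequality gives
\[
\|\mathcal D_df-\mathcal D_df'\|_1\le
a\|f-f'\|_a\max(\|f\|_a,\|f'\|_a)^{a-1}.
\]
By the induction hypothesis, $\mathcal B$ therefore contains the
$\sigma$-field $\G$ generated by all $\mathcal D_df$ with
$f\in L^\infty(\Z_{d-1})$. Since $\Z_{d-1}$ is invariant,
$\G\subset\Z_{d-1}$. For $f\in L^\infty(\Z_{d-1})$ put $g=f-E(f|\G)$. Then
$g\in L^\infty(\Z_{d-1})$, so $\mathcal D_dg$ is $\G$-measurable and
\[
\hk{g}_d^{2^d}=E(g\,\mathcal D_dg)=0.
\]
By (H2), $g=0$. Thus $\G=\Z_{d-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $w_n(L)=\min(1,n/L)$. Let $C$ be a positive integer, and let
$A\in\mathcal A_{d,j}$, where $(C+1)(1-\frac1{4d})^j\le1/2$. There is $n_0$
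such that $A_{n+m}\circ T^{n+m}$ is a function of $X_0^{n-1}$ whenever
$n\ge n_0$ and $m<Cn$. Let $b_{n,m}$ be this function for such $n,m$, and $0$
otherwise. Put
\[
y_t=b_{t,0},\qquad
r_N=\frac{c_p}{C}\Bigl(\frac1N\sum_{t=1}^N|y_t|^p\Bigr)^{1/p},\qquad
\varphi=A_\infty.
\]
We check (\ref{eq:extra}). For $n\ge\max(n_0,s)$ and $m<Cn$,
\[
|b_{n,m}-\varphi\circ T^{n+m}|\le e_s\circ T^{n+m},
\qquad\mbox{and so}\qquad
|b_{n,m}-(\Pi\varphi)_{n,m}|\le(\Pi e_s)_{n,m}.
\]
Since $\|e_s\|_p\to0$, the first inequality gives the condition on $y$, and
$r_N\to c_p\|\varphi\|_p/C$. By the second inequality and Lemma \ref{lem:max},
the entries with $m<Cn$ contribute nothing to $D(b-\Pi\varphi)$. The other
entries enter only when $L>Cn$, where $w_n(L)\le1/C$. By Lemma \ref{lem:max}
with weights $1$, they contribute at most $c_p\|\varphi\|_p/C$.

We have obtained countably many extrapolators, with defects
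$\|\bar X-A_\infty\|_p+c_p\|A_\infty\|_p/C$. Suppose that $\bar X$ is
$\Z$-measurable. Choose $C$ large, then $d$ so that $E(\bar X|\Z_{d-1})$ is
close to $\bar X$ in $L^p$, then $j$ large enough, and finally $A$ by Lemma
\ref{lem:cube}. This makes the defect as small as we wish. The scheme of Lemma
\ref{lem:comb} therefore satisfies $D(h-\Pi X_0)=0$ almost surely.

For any $C\ge1$ we have $w_n(L)\ge1/C$ when $L\le Cn$. So the first term of
$D_N$ yields (\ref{eq:crit}) and the second yields (\ref{eq:point}). The last
assertion holds because a nilsystem factor of the remote past is also a factor
of the process.
\end{proof}

\section{The linear horizon cannot be improved}

The processes in this section take values in a set $\mathbb A$, which is
either $\{0,1\}$ or $\mathbb Q\cap[0,1]$. Truncating a scheme to $[0,1]$ and
shortening a horizon both preserve consistency. We may therefore assume that
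$0\le h_{n,m}\le1$ and that every $M_n$ is finite. Define the risk
\[
R_N=\frac1N\sum_{n=1}^NE|h_n-(\Pi X_0)_n|_{M_n}\le1.
\]
Consistency implies $R_N\to0$. The $n$th term of the sum equals
\[
\sum_{x\in\mathbb A^n}\Bigl|\Bigl(E\bigl[(h_{n,m}(x)-X_{n+m})
I_{\{X_0^{n-1}=x\}}\bigr]\Bigr)_{m\ge0}\Bigr|_{M_n}.
\]
So $R_N$ is a continuous function of the law of $X_0^{N+M_N}$ in total
variation. We first show that Theorem \ref{thm:main} needs some assumption on
the process.

\begin{theorem}\label{thm:all}
The class of all stationary ergodic binary processes is not predictable at any
unbounded horizon.
\end{theorem}

\begin{proof}
Assume $M_n\le n$. In the weak topology the ergodic laws form a dense
$G_\delta$ among the stationary binary laws. Let $U$ be the open set on which
$1/3<P(X_0=1)<2/3$. By Baire's theorem it suffices to show that every nonempty
open $U'\subset U$ contains, for all large $N$, a law with $R_N>1/10$.

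Choose in $U'$ a Markov law $\nu$ of some order whose transition probabilities
are all at least $\eta>0$. Draw $Y_0^{J-1}$ from $\nu$, where $J=N^2$. Let
$\mu$ be the law of the periodic extension of this word, started at a uniformly
chosen position. With probability tending to one, $\mu\in U'$.

Let $N/2\le n\le N$. The words $Y_i^{i+n-1}$, $0\le i\le J-2N$, are distinct
except with probability $J^2(1-\eta)^n$. So, apart from an event of probability
$o(1)$, the first $n$ observations reveal the starting position. Hence
$E_\mu(X_{n+m}|X_0^{n-1})$ differs from $X_{n+m}$ by $o(1)$ in mean, uniformly
in $n$ and $m<M_n$. Averaging over the word, we get
\[
ER_N(\mu)\ge\frac1N\sum_{N/2\le n\le N}\frac1{M_n}\sum_{m<M_n}
E_\nu|h_{n,m}(Y_0^{n-1})-Y_{n+m}|-o(1).
\]
For large $m$, $\nu(Y_{n+m}=1|Y_0^{n-1})$ always lies in $(1/3,2/3)$, and the
expectation on the right is at least $1/3$. Thus $ER_N(\mu)\ge1/6-o(1)$, which
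suffices.
\end{proof}

A process \emph{over} a system $(\Omega,P,T)$ is one of the form
$X_t=f\circ T^t$. Its remote past is a factor of the system. Thus Theorem
\ref{thm:main} applies to all the processes in the next theorem.

\begin{theorem}\label{thm:sharp}
The binary processes over the following systems are not predictable at
horizon $M$:
\begin{itemize}
\item[\rm(a)] all irrational rotations of the circle, if
$\limsup M_n/n=\infty$;
\item[\rm(b)] any uncountable set of irrational rotations, if
$M_n/n\to\infty$;
\item[\rm(c)] any single ergodic nilsystem without discrete spectrum, if
$\limsup M_n/n=\infty$.
\end{itemize}
\end{theorem}

We prepare the proof with a lemma which will also be used in the next section.
Let $(\Omega,P,T)$ be a nonatomic system, and suppose that $h$ is consistent at
horizon $M$ for all $\mathbb A$-valued processes over it. The maps
$f\colon\Omega\to\mathbb A$ form a complete separable space for the metric
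$P(f\ne f')$, and each $R_N(f)$ is continuous on it. Let $\delta=1/K$, where
$K\ge8$ is an integer. Call $(f,\varepsilon,N_0)$ \emph{good} if $f$ takes
finitely many values, $\varepsilon\in(0,\delta]$ is rational, and
\[
R_N(f')\le\delta\qquad\mbox{whenever }P(f'\ne f)<\varepsilon
\mbox{ and }N\ge N_0.
\]
The closed sets $\{f:R_N(f)\le\delta\mbox{ for all }N\ge N_0\}$ cover the
space. By Baire's theorem, there is a good triple with $f$ in any given
nonempty open set, and in any given dense set of finitely valued maps.

The lemma says that, near a good $f$, the scheme must guess the \emph{actual}
future from any slightly corrupted record of the past. To prove it we hide a
description of the future in a small fraction of the symbols. The idea of
signaling through rare symbols comes from \cite{KKW} and \cite{MW}. Our code is
random, so it can be read only by someone who knows the law.

\begin{lemma}\label{lem:hide}
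Let $(f,\varepsilon,N_0)$ be good, $Y_t=f\circ T^t$ and $\eta=\varepsilon/4$.
Let $N$ be large in terms of $\delta,\varepsilon,N_0$, let $L=KN$, and let
$1\le H\le M_{\lceil\delta N\rceil}$. Let $W=W_0^{L-1}$ be a finitely valued
random word over $\mathbb A$, coupled with $Y$ so that $P(W_t\ne Y_t)\le\eta$
for all $t<L$. Form $\tilde W$ by replacing each letter, independently with
probability $\eta$, by a uniform element of $\{0,1/Q,\ldots,1\}$. Assume either
that $\mathbb A=\mathbb Q\cap[0,1]$ and $Q$ is sufficiently large, or that
$\mathbb A=\{0,1\}$, $Q=1$ and $Z=(W,Y_0^{L+H-1})$ has entropy at most
$\eta\delta^2N/4$. Then the average of
\[
E|h_{n,m}(\tilde W_i^{i+n-1})-Y_{i+n+m}|
\]
over $0\le i\le L-N$, $\delta N\le n\le N$ and $0\le m<H$ is at most
$20\delta$.
\end{lemma}

\begin{proof}
I. \textit{A random process.} By the strong Rokhlin lemma \cite{Shields} there
is a set $B$, independent of $Y_0^{L+H-1}$, such that $B,\ldots,T^{L-1}B$ are
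disjoint and cover measure at least $1-\eta$. Split $B$ into sets $B_z$ so that
$P(B_z|B)=P(Z=z)$ and so that on $B_z$ the word $Y_0^{L+H-1}$ is the second
component of $z$. For each value $z$, independently, apply the random
replacements to the first component of $z$ and call the result $w^z$. Define
$f'=w^z_t$ on $T^tB_z$, and $f'=f$ off the tower. Let $X_t=f'\circ T^t$. We
write $\mathbf P$ and $\mathbf E$ when we average over the table $(w^z)$ as
well as over $\Omega$.

The fraction of replaced letters, weighted by $P(Z=z)$, has mean $\eta$ and
variance at most $1/L$. So $\mathbf P(f'\ne f)\le2\eta\le\delta$. For large $N$
we also have $P(f'\ne f)<\varepsilon$, except for a set of tables of
probability $\delta$. Hence $\mathbf ER_N(f')\le2\delta$. There are at least
$N/2$ values of $n$ in the stated range, and $H\le M_n$ for each of them.
Therefore, on average over $n$ and $m$,
\begin{equation}\label{eq:four}
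\mathbf E|h_{n,m}(X_0^{n-1})-E(X_{n+m}|X_0^{n-1})|\le4\delta.
\end{equation}
The conditional expectation is taken with the table fixed.

II. \textit{Decoding.} In the rational case let $\mathcal L$ be the set of all
values of $Z$. In the binary case keep only those of probability at least
$e^{-\eta\delta N/4}$. By Markov's inequality,
$P(Z\notin\mathcal L)\le\delta$.

Fix $n$, and consider the pairs $(z,i)$ with $z\in\mathcal L$ and
$0\le i\le L-N$. Call a pair ambiguous if its window
$(w^z_i,\ldots,w^z_{i+n-1})$ equals the window of another pair. A given pair is
ambiguous with probability at most $\delta$. In the binary case, expose the
letters from left to right. Each takes any given value with probability at most
$1-\eta/2$. Two windows, even overlapping ones, therefore agree with
probability at most $e^{-\eta\delta N/2}$, and there are at most
$Le^{\eta\delta N/4}$ pairs. In the rational case a window is unambiguous if it
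contains a replaced letter whose value occurs nowhere else in the table. This
fails with probability at most $(1-\eta)^n+L|\mathcal L|/Q$.

Define $\psi(X_0^{n-1})$ as follows. If the observed word is the window of
exactly one pair $(z,i)$, let $\psi$ be coordinate $i+n+m$ of the second
component of $z$. Otherwise let $\psi=0$. Then $\psi=Y_{n+m}$ on $T^iB_z$ for
every unambiguous pair. The four exceptions are the complement of the tower,
its top levels, the values outside $\mathcal L$ and the ambiguous pairs. So
$\mathbf E|\psi-Y_{n+m}|\le4\delta$ and $\mathbf E|\psi-X_{n+m}|\le5\delta$.
Conditioning the latter difference on $X_0^{n-1}$ and using the triangle
inequality, we obtain
\[
\mathbf E|E(X_{n+m}|X_0^{n-1})-Y_{n+m}|\le9\delta.
\]

III. \textit{Conclusion.} With (\ref{eq:four}), the average of
$\mathbf E|h_{n,m}(X_0^{n-1})-Y_{n+m}|$ is at most $13\delta$. The levels
$T^iB$, $0\le i\le L-N$, have total measure at least $3/4$. Given $T^iB$, the
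pair $(X_0^{n-1},Y_{n+m})$ has under $\mathbf P$ the law of
$(\tilde W_i^{i+n-1},Y_{i+n+m})$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Replace $M_n$ by $\min(M_n,n^2)$, and suppose that $h$ is consistent. Let $Y$
and $Y'$ be binary processes given by good triples with the same $\varepsilon$
and $N_0$, possibly over different systems. Suppose that they are coupled with
\begin{equation}\label{eq:past}
P(Y_t\ne Y'_t)\le\varepsilon/4\qquad(0\le t<L=KN).
\end{equation}
Suppose also that $KL\le H\le M_{\lceil\delta N\rceil}$, and that their words
of length $L+H$ have entropy $o(N)$. Apply Lemma \ref{lem:hide} to $Y$ and to
$Y'$, both times with $W=(Y'_t)_{t<L}$. The forecast is the same in both cases.
So the average of $P(Y_{i+n+m}\ne Y'_{i+n+m})$ is at most $40\delta$. Since
$i+n\le L\le\delta H$, for large $N$ we get
\begin{equation}\label{eq:future}
\frac1H\sum_{t<H}P(Y_t\ne Y'_t)\le41\delta.
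\end{equation}
We contradict this in each case.

\textit{Rotations.} Take $K=100$. For each rotation number $\alpha$ choose a
good triple in which $f$ is the indicator of a finite union of rational
intervals and $P(f\ne I_{[0,1/2)})<\delta$. This divides the rotation numbers
into countably many classes with a common triple. In case (a) some class is
dense in an interval, by Baire's theorem. In case (b) some class is infinite.
Fix such a class. Let $J$ be the number of jumps of its $f$, and put
$\kappa=\varepsilon/(4JK)$.

There is a sequence of values $N\to\infty$ with
$M_{\lceil\delta N\rceil}/N\to\infty$, and of pairs $\alpha,\alpha'$ in the
class, such that
\[
\kappa/(2N)\le\theta=|\alpha-\alpha'|\le\kappa/N.
\]
In case (a) take $N=Kn$ with $M_n/n$ large, and then choose the pair. In case
(b) choose a close pair, and then take $N=\lfloor\kappa/\theta\rfloor$.

Put $Y_t=f(x+t\alpha)$ and $Y'_t=f(x+t\alpha')$ with $x$ uniform. Then
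$P(Y_t\ne Y'_t)\le Jt\theta$, which gives (\ref{eq:past}). Let
$H=\lceil K/\theta\rceil$, so that $KL\le H=O(N)$. Each process has at most
$J(L+H)$ words of length $L+H$. Thus (\ref{eq:future}) holds. But
$P(Y_t\ne Y'_t)\ge2\operatorname{dist}(t\theta,\mathbb Z)-2\delta$, and the
average of this bound over $t<H$ tends to $1/2-2\delta>41\delta$.

\textit{Nilsystems.} Let $Tx=\tau x$ on $G/\Gamma$. Dividing by the kernel of
the action, we may assume that $G$ acts faithfully. As $G$ is nilpotent,
$\operatorname{Ad}\tau-I$ is a nilpotent operator on its Lie algebra. It is not
zero. Otherwise $\tau$ would commute with the identity component of $G$, the
powers of $T$ would be equicontinuous, and the spectrum would be discrete.
Choose $\xi$ such that $\zeta=(\operatorname{Ad}\tau-I)\xi\ne0$ and
$(\operatorname{Ad}\tau-I)\zeta=0$. Then
\begin{equation}\label{eq:shear}
T^t(\exp(u\xi)x)=\exp(u\xi+tu\zeta)T^tx.
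\end{equation}
The measure preserving flow $\exp(v\zeta)$ is nontrivial, so some set $A$ is
not invariant under it. By the mean ergodic theorem the averages of
$P(A\triangle\exp(v\zeta)A)$ over $0\le v\le v_0$ tend to a limit $2\gamma>0$
as $v_0\to\infty$.

Take $\delta<\gamma/43$ and a good triple with $P(f\ne I_A)<\delta$. The
function $\Delta(g)=P\{x:f(gx)\ne f(x)\}$ is continuous on $G$ and vanishes at
the identity. Choose $\kappa>0$ such that
$\Delta(\exp(u\xi+v\zeta))\le\varepsilon/4$ for $|u|,|v|\le\kappa$. Then choose
an integer $C\ge K$ such that
\[
\frac1{C\kappa}\int_0^{C\kappa}\Delta(\exp(v\zeta))\,dv
>\gamma-2\delta>41\delta.
\]
Take $N=Kn$ along a sequence with $M_n/n\to\infty$. Put $u=\kappa/L$, $H=CL$,
$Y_t=f(T^tx)$ and $Y'_t=f(T^t(\exp(u\xi)x))$. By (\ref{eq:shear}),
\[
P(Y_t\ne Y'_t)=\Delta(\exp(u\xi+tu\zeta)).
\]
So (\ref{eq:past}) holds. The entropy condition holds because nilsystems have
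zero entropy and $L+H=O(N)$. By uniform continuity, the left side of
(\ref{eq:future}) tends to the average of $\Delta$ displayed above. This
contradiction completes the proof.
\end{proof}

\section{Discrete spectrum and zero entropy}

For a family $\C$ of systems, let $\mathcal P(\C)$ be the class of processes in
$L^p$ whose remote past is a factor of a member of $\C$. The scheme may now
depend on $\C$. We refer to \cite{Glasner} for the standard facts on joinings
and on the Kronecker and Pinsker factors.

\begin{theorem}\label{thm:infinite}
Let $1<p<\infty$. For any family $\C$ of systems the following are equivalent.
\begin{itemize}
\item[\rm(i)] $\mathcal P(\C)$ is predictable at every horizon with finite
values.
\item[\rm(ii)] $\mathcal P(\C)$ is predictable at the horizon
$M_n\equiv\infty$.
\item[\rm(iii)] Every member of $\C$ has discrete spectrum, and the set
$\Lambda$ of all their eigenvalues is countable.
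\end{itemize}
If the members of $\C$ are generated by nilsystems and {\rm(iii)} fails, then
$\mathcal P(\C)$ is predictable at every horizon $M_n=O(n)$ and at no horizon
with $M_n/n\to\infty$.
\end{theorem}

For example, the family of all adding machines satisfies (iii), since their
eigenvalues are roots of unity. The family of all rotations does not.

\begin{proof}
We begin with the last assertion, whose positive half is Theorem
\ref{thm:main}. If some member does not have discrete spectrum, then neither
does one of its nilsystem factors, and Theorem \ref{thm:sharp}(c) applies. If
$\Lambda$ is uncountable, then uncountably many irrational rotations are
factors of members of $\C$, and Theorem \ref{thm:sharp}(b) applies. This second
argument is valid for any family $\C$.

(iii)$\Rightarrow$(ii). Take $w\equiv1$. For $\lambda\in\Lambda$ the averages
$c_\lambda(n)=n^{-1}\sum_{t<n}\lambda^{-t}X_t$ converge almost surely and in
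$L^p$ to a function $\varphi_\lambda$ with
$\varphi_\lambda\circ T=\lambda\varphi_\lambda$. For coefficients
$a_\lambda\in\mathbb Q+i\mathbb Q$, finitely many of them nonzero, put
\[
b_{n,m}=\operatorname{Re}\sum_\lambda a_\lambda c_\lambda(n)\lambda^{n+m},
\qquad y_t=b_{t,0},\qquad r_N=0,\qquad
\varphi=\operatorname{Re}\sum_\lambda a_\lambda\varphi_\lambda.
\]
For all $m$ we have $|b_{n,m}-\varphi\circ T^{n+m}|\le\xi_n$, where
$\xi_n=\sup_{k\ge n}\sum_\lambda|a_\lambda||c_\lambda(k)-\varphi_\lambda|$
belongs to $L^p$ and decreases to $0$. By (\ref{eq:hunt}),
$\sup_m|b_{n,m}-(\Pi\varphi)_{n,m}|\to0$ almost surely. So these are countably
many extrapolators.

The function $\varphi_\lambda$ is also the limit of the corresponding backward
averages, so it is $\T$-measurable. Conditioning on $\T$ commutes with $T$.
Hence $\varphi_\lambda=\lim_nn^{-1}\sum_{t<n}\lambda^{-t}\bar X\circ T^t$.
For a process in $\mathcal P(\C)$ the remote past is a rotation of a compact
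abelian group, with eigenvalues in $\Lambda$. The $\varphi_\lambda$ are thus
the terms of the Fourier series of $\bar X$. A function in $L^p$ of such a
group lies in the closed span of the terms of its Fourier series. The infimum
of the defects is therefore zero, and Lemma \ref{lem:comb} gives (ii).

Clearly (ii) implies (i).

(i)$\Rightarrow$(iii). We have seen that $\Lambda$ must be countable. Suppose
that a member of $\C$ does not have discrete spectrum. It is then nonatomic.
Let $\mathcal K$ be its Kronecker $\sigma$-field, and choose $A$ with
$\|I_A-E(I_A|\mathcal K)\|_2=2\gamma>0$. Take
$\mathbb A=\mathbb Q\cap[0,1]$, and let $f_1,f_2,\ldots$ be finitely valued and
dense in the open set $\{f:\|f-I_A\|_2<\gamma\}$.

Fix $j$ and $L$. Put $Y_t=f_j\circ T^t$, $\G=\sigma(Y_0^{L-1})$ and
$g=f_j-E(f_j|\mathcal K)$. Then $\|g\|_2>\gamma$, and
\[
E\bigl[(Y_t-E(Y_t|\G))\,g\circ T^t\bigr]\ge\|g\|_2^2-\|E(g\circ T^t|\G)\|_2.
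\]
The last norm tends to zero in Ces\`aro mean, because $\G$ is finite and $g$
has continuous spectral measure. By the Cauchy--Schwarz inequality, for every
$s$ and all sufficiently large $H$,
\begin{equation}\label{eq:wm}
\frac1H\sum_{m<H}\|Y_{s+m}-E(Y_{s+m}|Y_0^{L-1})\|_2^2\ge\gamma^2/2.
\end{equation}
Choose a horizon with finite values such that (\ref{eq:wm}) holds for $H=M_k$
and all $j,L,s\le k^2$.

Suppose that a scheme is consistent at this horizon. Take $\delta<\gamma^2/40$
and a good triple with $f=f_j$ for some $j$. Apply Lemma \ref{lem:hide} with
$W=Y_0^{L-1}$ and $H=M_k$, where $k=\lceil\delta N\rceil$. For large $N$, the
numbers $j$, $L$ and $s=i+n$ are at most $k^2$. The forecast in the lemma is a
function of $Y_0^{L-1}$ and independent noise. Its absolute error is at least
its squared error. So by (\ref{eq:wm}) the average in the lemma is at least
$\gamma^2/2>20\delta$, a contradiction.
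\end{proof}

\begin{theorem}\label{thm:entropy}
Let $1<p<\infty$, and let $\C$ be a countable family of systems. Then
$\mathcal P(\C)$ is predictable at some unbounded horizon if and only if every
member of $\C$ has zero entropy.
\end{theorem}

\begin{proof}
I. \textit{Necessity.} Suppose that a member has positive entropy and that a
scheme is consistent at a horizon $M_n\to\infty$, which we may take finite.
Choose $A$ so that $I_A$ is at $L^2$ distance $2\gamma>0$ from the functions
measurable for the Pinsker $\sigma$-field. Take
$\mathbb A=\mathbb Q\cap[0,1]$, $\delta<\gamma^2/40$, and a good triple with
$\|f-I_A\|_2<\gamma$. The tail of the finitely valued process $Y_t=f\circ T^t$
is contained in the Pinsker $\sigma$-field. Hence
\[
\lim_m\|Y_m-E(Y_m|Y_{-\infty}^{-1})\|_2^2\ge\gamma^2.
\]
Apply Lemma \ref{lem:hide} with $W=Y_0^{L-1}$ and
$H=M_{\lceil\delta N\rceil}$. The forecast of $Y_{i+n+m}$ is a function of
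$Y_{-\infty}^{i+n-1}$ and independent noise. So for large $N$ the average in
the lemma is at least $\gamma^2/2>20\delta$, a contradiction.

II. \textit{The horizon.} Suppose that all the entropies are zero. On each
member of $\C$ take countably many finitely valued functions which are dense in
$L^p$. Let $\mu_1,\mu_2,\ldots$ be the laws of the resulting processes. The
Shannon--McMillan--Breiman theorem, Egorov's theorem and a diagonal argument
give numbers $\gamma_n\to0$ such that, for every $j$,
\[
-\log\mu_j(Y_0^{n-1})\le n\gamma_n\qquad\mbox{eventually, $\mu_j$-a.s.}
\]
Choose a horizon $M_n\to\infty$ with $M_n\le\sqrt n$ and
$M_{2l}^2\gamma_{4l}\to0$. Put $w_n(L)=I_{\{L\le M_n\}}$. The second term of
$D_N$ then vanishes for $N>1$.

III. \textit{The extrapolators.} We use exponential weighting \cite{CBL}, with
losses that are revealed after a delay (cf.\ \cite{WO}). Fix $j$ and a function
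$\varphi\in\mathcal V$ of $X_{-k}^{-1}$. Put $y_t=\varphi\circ T^t$ for
$t\ge k$, and $y_t=0$ before. Let $l$ be a power of $2$, $l\le n<2l$ and
$J=M_{2l}$. For words $z=z_0^{4l-1}$ with $\mu_j(z)>0$, define losses and
probability weights by
\[
\ell_n(z)=|(z_{n+m}-y_{n+m})_m|_{M_n}^p,\qquad
\pi_n(z)\propto\mu_j(z)\exp\Bigl(-J^{-2}\sum_{l\le i\le n-J}\ell_i(z)\Bigr).
\]
The losses are bounded by a constant $B$, and $\pi_n$ is $\F_n$-measurable.
Let $b_{n,m}=\sum_z\pi_n(z)z_{n+m}$ for $m<M_n$, and $b_{n,m}=0$ otherwise.
Put
\[
q_n=|(b_{n,m}-y_{n+m})_m|_{M_n}^p,\qquad
r_N=\Bigl(\frac1N\sum_{n:\,n+M_n\le N}q_n\Bigr)^{1/p}.
\]
By Jensen's inequality, $|b_n-(\Pi\varphi)_n|_{M_n}^p\le E(q_n|\F_n)$ for
$n\ge k$. The variables $q_n-E(q_n|\F_n)$ are bounded, and those with indices
$n$ and $n'\ge n+M_n$ are orthogonal. So the average of the first $N$ of them
has variance $O(N^{-1/2})$. It tends to zero almost surely along $N=i^3$, and
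by boundedness along all $N$. This proves (\ref{eq:extra}).

IV. \textit{The defects.} Let $\pi'_n$ be defined like $\pi_n$, but with the
sum over $l\le i<n$. Then $\pi_n\le e^{B/J}\pi'_n$. Convexity and the standard
bound for exponential weights \cite[Chapter 2]{CBL} give, for every $z$,
\begin{equation}\label{eq:regret}
\sum_{l\le n<2l}q_n\le e^{B/J}\Bigl(\sum_{l\le n<2l}\ell_n(z)
+J^2\log\frac1{\mu_j(z)}+\frac{B^2l}{8J^2}\Bigr).
\end{equation}

Take a process in $\mathcal P(\C)$ and $\delta>0$. Choose $\varphi$ as above
with $\|\varphi-\bar X\|_p<\delta$. Lift $\bar X$ to the corresponding member
of $\C$, and approximate it there within $\delta$ by one of the chosen
functions. Form the relatively independent joining over the remote past, and
pass to a suitable ergodic component. We obtain an ergodic joining of $X$ with
a process $Y$ of some law $\mu_j$, such that $\|Y_0-\bar X\|_p<\delta$.

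Use $z=Y_0^{4l-1}$ in (\ref{eq:regret}). The last two terms are $o(l)$ almost
surely. For $n\ge k$ we have $\ell_n(z)\le((Y_0-\varphi)^*)^p\circ T^n$, with
the maximal function from the proof of Lemma \ref{lem:max}. Summing over the
dyadic blocks and applying the ergodic theorem, we get
$\limsup_Nr_N^p\le2(2p'\delta)^p$ almost surely. This statement involves only
$X$. So the infimum of the defects is zero, and Lemma \ref{lem:comb} completes
the proof.
\end{proof}

\begin{remark}
The necessity in Theorem \ref{thm:entropy} cannot in general be witnessed by
finitely valued processes over the given system. Over a Bernoulli shift they
all have a trivial tail, and Theorem \ref{thm:infinite} applies to them.
\end{remark}

\appendix
\section*{Appendix}

The first proposition is deduced from Theorem 1 of Morvai and Weiss \cite{MW}.
That theorem provides estimators $\hat R_i(X_0^{i-1})$ such that
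$N^{-1}\sum_{i\le N}|\hat R_i-E(X_i|X_0^{i-1})|^p\to0$ almost surely for every
stationary ergodic process in $L^p$.

\begin{proposition}\label{prop:short}
For every $m\ge0$ and $\eta>0$ there are statistics $s_{n,m}(X_0^{n-1})$ such
that, for every process in $L^p$,
\[
\limsup_N\frac1N\sum_{n=1}^N|s_{n,m}-E(X_{n+m}|X_{-\infty}^{n-1})|^p\le\eta^p
\qquad\mbox{a.s.}
\]
The same holds with $X_0^{n-1}$ in place of $X_{-\infty}^{n-1}$.
\end{proposition}

\begin{proof}
For $G\in L^p$ the variables $|E(G|X_{-n}^{-1})-E(G|X_{-\infty}^{-1})|^p$ tend
to zero almost surely. By Doob's inequality their supremum is integrable.
Maker's ergodic theorem \cite{Maker} therefore lets us exchange the finite and
the infinite past, both here and in the theorem quoted above.

Let $\iota\colon\R^{m+1}\to[0,1)$ be a Borel injection, and put
\[
\psi(x_0,\ldots,x_m)=\eta\lfloor x_m/\eta\rfloor+\eta\,\iota(x_0,\ldots,x_m).
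\]
Then $\psi$ is injective and $|\psi-x_m|\le\eta$. For $0\le r\le m$ and
$n=r+i(m+1)$, let $Z_i=\psi(X_n^{n+m})$ and $s_{n,m}=\hat R_i(Z_0^{i-1})$, with
value $0$ when this is undefined.

The sequence $Z$ is stationary, and it is a finite mixture of ergodic processes
in $L^p$. Its ergodic component is determined by its infinite past. Applying
the quoted theorem to each component, we see that $\hat R_i$ is consistent in
$p$th Ces\`aro mean for $E(Z_i|Z_{-\infty}^{i-1})=E(Z_i|X_{-\infty}^{n-1})$.
This is within $\eta$ of $E(X_{n+m}|X_{-\infty}^{n-1})$. Now combine the
residues $r$.
\end{proof}

Assani \cite{Assani} proved that cubic averages over $\{1,\ldots,H\}^d$
converge almost surely; see also Chu and Frantzikinakis \cite{CF}. We need
boxes that stay away from the coordinate hyperplanes. The usual decomposition
argument still works, with a van der Corput induction of the kind used in
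\cite{EZ}, and we include it.

\begin{proposition}\label{prop:cube}
For every bounded $f$ on a system, the averages $C_Hf$ in
{\rm(\ref{eq:cube})} converge almost surely.
\end{proposition}

\begin{proof}
Replace $T$ by $T^{-1}$, assume $|f|\le1$, and put $s=2^d$. Given $\delta>0$,
use (H2) to write $f=f_1+f_2+f_3$ with all three terms bounded by $2$. Here
$f_1$ is a continuous function on a nilsystem factor, $E|f_2|<\delta$, and
$\hk{f_3}_s=0$. Expand the product in (\ref{eq:cube}) accordingly.

The term containing only $f_1$ is an average of a continuous function along an
orbit of $\mathbb Z^d$ acting by translations on a nilmanifold. Leibman
\cite{Leibman} showed that such averages converge at every point, along every
F{\o}lner sequence. A term containing $f_2$ is bounded by a constant times
$H^{-1}\sum_{l\le2dH}|f_2|\circ T^l$, so its upper limit is $O(\delta)$. It
remains to show that each term containing $f_3$ tends to zero.

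Choose a prime $q\in(4dH,8dH]$. If $g$ is the function at the vertex
$\epsilon$, define $a_\epsilon$ on $\mathbb Z_q$ by
$a_\epsilon(l)=g(T^l\omega)$ for $|\epsilon|H<l\le2|\epsilon|H$, and by $0$
elsewhere. The factors with $|\epsilon|=1$ force $k$ into our box. So the term
equals
\[
H^{-d}\sum_{k\in\mathbb Z_q^d}\prod_{\epsilon\in V}a_\epsilon(\epsilon\cdot k).
\]
The $2^d-1$ linear forms $\epsilon\cdot k$ are pairwise independent. The
generalized von Neumann inequality of Green and Tao \cite{GT} (see
\cite[Theorem 2.3]{GW}) then bounds the term by a constant times
$\min_\epsilon\|a_\epsilon\|_{U^s}$. Here $\|a\|_{U^s}^{2^s}$ is the average of
\[
\Delta_ha(x)=\prod_{v\in\{0,1\}^s}a(x+v\cdot h)
\]
over $x\in\mathbb Z_q$ and $h\in\mathbb Z_q^s$.

It is now enough to show, for every $s\ge1$, every bounded $g$ and the
associated $a=a_\epsilon$, that $\limsup_H\|a\|_{U^s}\le\hk{g}_s$ almost
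surely. For $s=1$ this is the ergodic theorem. Next,
$\|a\|_{U^{s+1}}^{2^{s+1}}$ is the average over $h\in\mathbb Z_q^s$ of the
square of the mean of $\Delta_ha$. Replace $\Delta_ha$ by the average of $K$
consecutive shifts of it, which has the same mean. The Cauchy--Schwarz
inequality gives
\[
\|a\|_{U^{s+1}}^{2^{s+1}}\le\frac1{K^2}\sum_{0\le k,k'<K}
\bigl\|a\cdot a(\cdot+|k-k'|)\bigr\|_{U^s}^{2^s}.
\]
The function $a\cdot a(\cdot+k)$ differs in at most $k$ places from the one
associated with $g\cdot g\circ T^k$. By induction, the upper limit of the right
side is at most $K^{-2}\sum_{k,k'}\hk{g\cdot g\circ T^{|k-k'|}}_s^{2^s}$. By
(H1) this tends to $\hk{g}_{s+1}^{2^{s+1}}$ as $K\to\infty$.

Thus $\limsup_HC_Hf-\liminf_HC_Hf=O(\delta)$ almost surely, with a constant
depending only on $d$. Since $\delta$ is arbitrary, the proposition follows.
\end{proof}

\end{document}
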